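# A computational threshold for tree-structured variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference is provably efficient on smooth, strongly log-concave targets when the Gaussian approximation is fully factorized or fully dense. The chain and tree families in between have had no such guarantee. We show that their complexity has a sharp threshold in the condition number of the target, located where the optimal approximation stops being unique. Below it, annealed stochastic gradient descent finds the global optimum with polynomially many gradient queries. Above it, every black-box algorithm needs exponentially many. For Markov chains, Gaussian or not, the lower bound already holds at condition number 6. Enlarging the Gaussian family by a logarithmic factor removes the obstruction.

## 1 Introduction

Variational inference (VI) replaces a target density $p\propto e^{-V}$ on $\mathbb R^d$ by the member $q$ of a tractable family that minimizes

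$$F_V(q)=\mathbb E_q V+\mathbb E_q\log q. \tag{1}$$

This objective differs from $\mathrm{KL}(q\|p)$ by a constant. In black-box VI, the algorithm sees $V$ only by querying its value and gradient.

Suppose that $I\preceq\nabla^2V\preceq\kappa I$. The mean-field and dense Gaussian families are then well understood. The objective is convex in the mean and a triangular factor of the covariance [4, 6, 21], and stochastic gradient methods minimize it in polynomial time [7, 13]. But the first family ignores all dependence, and the second needs order $d^2$ parameters. The usual compromise is to make $q$ Markov on a chain or a tree [17]. For Gaussians this means a sparse precision matrix, a common choice in state space and hierarchical models [2, 20].

Existing guarantees do not reach these families, because sparsity of the precision is generally not a convex constraint on a covariance factor. Stars are an exception [14, 18]. This leaves a basic question: *can the best chain or tree approximation to a well-conditioned log-concave target be computed efficiently?*

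> **Main results (informal).** Consider Gaussian VI on any class of forests that is closed under disjoint unions and contains a four-node path. Let $\kappa_c$ be the supremum of the condition numbers at which the optimum is always unique. Then $7/5\le\kappa_c\le3+2\sqrt2$, and (Cor. 12):
>
> - If $\kappa<\kappa_c$, error $\varepsilon$ is reached in polynomial time. For scalar nodes, $\tilde O(d^{3/2}+d/\varepsilon)$ queries suffice.
> - If $\kappa>\kappa_c$, error $cd$ requires $e^{cd}$ queries, for some $c>0$.
>
> For $\kappa>3+2\sqrt2$, the lower bound holds on a single chain, even if non-Gaussian outputs are allowed (Cor. 13). For every $\kappa$, one can efficiently match the best tree-structured Gaussian by using a Gaussian with $O(d\log d)$ parameters (Cor. 16).

The argument has three steps.

1. We study the *structure* of the problem. On a forest, every stationary point is well conditioned, whatever the dimension. A chain with four nodes can have two global optima.
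2. We show that *uniqueness implies tractability*. If an optimum were nearly flat in some direction, weakly coupling two copies of the target would break the symmetry between them. Uniqueness therefore forces dimension-free curvature, which lets stochastic gradient descent (SGD) track the optimum along an annealing path.
3. We show that *non-uniqueness implies intractability*. Many copies of a target with two optima give exponentially many optima. A small hidden perturbation favors one of them.

### 1.1 Related work

Domke, Garrigos and Gower [7] and Kim et al. [13] prove convergence of black-box VI in convex parameterizations. We use the SGD analysis of [7] for estimators with quadratically growing noise. Ko et al. [14] bound that noise for sparse covariance factors, and Kim et al. [12] obtain a logarithmic dependence on dimension for mean-field families. Lemma 4 combines their ideas. Sheng et al. [18] prove uniqueness and give algorithms for nonparametric star-structured families. Park, Jang and Chen [16] prove a query lower bound for Gaussian VI that is nearly linear in $\kappa$. We know of no earlier global guarantee for general trees, and no earlier exponential lower bound for them on log-concave targets.

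For a Gaussian target, our objective has the form of the likelihood of a linear covariance model. Drton and Richardson [8] showed that this likelihood can be multimodal with four variables. Zwiernik, Uhler and Richards [23] studied a region where it is concave. Theorem 5 and Lemma 1(i) are counterparts for non-Gaussian approximations and non-Gaussian targets, respectively.

A computational transition at a uniqueness threshold is known for counting independent sets [19, 22]. There, uniqueness concerns Gibbs measures on an infinite tree. Hiding a perturbation behind a concentration inequality is a standard oracle technique [9]. Annealing is an established heuristic in VI [11], and our enlarged family uses nested dissection [10].

## 2 Properties of tree-structured VI problems

Let $\mathcal V_\kappa$ be the set of $C^2$ functions with $I\preceq\nabla^2V\preceq\kappa I$. All our families are invariant under translations and dilations, so only the ratio of the two Hessian bounds matters. We call $V$ *centered* if $|\nabla V(0)|\le\sqrt d$. Gradient descent finds a point with such a gradient in $O(\kappa\log(2+|\nabla V(0)|))$ queries.

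A query at $x$ returns $V(x)$ and $\nabla V(x)$. Our lower bounds also allow it to return all higher derivatives that exist. An algorithm outputs a distribution, which must be specified without further access to $V$. Its *error* is its value of $F_V$ minus the minimum over the family.

Given a linear space $L$ of symmetric matrices containing $I$, we consider

$$q_w=\mathcal N(m,\Sigma),\qquad w=(m,Q),\qquad Q=\Sigma^{-1}\in L,\quad Q\succ0.$$

We write $F_V(w)=F_V(q_w)$, and $n=d+\dim L$ for the number of parameters. The sublevel sets of $F_V$ are compact, so a minimizer exists.

Let $G$ be a graph whose nodes are blocks that partition the coordinates. The space $L_G$ consists of the symmetric matrices whose off-diagonal blocks vanish outside the edges of $G$. It describes the Gaussians that are Markov on $G$. For a forest with scalar nodes, $n\le3d$.

### 2.1 Structural properties

The first result holds for every $L$. The proofs for this section are in Appendices A and B.

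**Lemma 1.** *Let $V\in\mathcal V_\kappa$ and $\rho\ge1$.*

*(i) $F_V$ is strictly convex on $\{w:0\prec Q\prec2I\}$.*

*(ii) There is $K=K(\kappa,\rho)$ such that, on $\Omega_\rho=\{w:(2\rho)^{-1}I\preceq Q\preceq2\rho I\}$,*
$$\|\nabla F_V\|\le K\big(|\nabla V(m)|+\sqrt d\big),\qquad\|\nabla^2F_V\|\le K,\qquad\|\nabla^3F_V\|\le K.$$

On forests, we can control the precision at every stationary point.

**Theorem 2.** *If $G$ is a forest and $V\in\mathcal V_\kappa$, every stationary point of $F_V$ satisfies $\rho^{-1}I\preceq Q\preceq\rho I$, where*
$$\rho=\Big(\frac{\kappa+1}2\Big)^2\Big(1+\frac{\kappa-1}{2\sqrt\kappa}\Big)^2.$$

For $\kappa\le7/5$ we have $\rho<2$. Lemma 1(i) then shows that there is only one stationary point.

### 2.2 Gradient estimators

Both estimators below use one query. We write $\Pi$ for orthogonal projection. The first estimates $\nabla F_V(w)$:

$$g_{\rm prec}=\Big(\nabla V(x),\ \tfrac12\Pi_L\big[\Sigma-\Sigma\,\nabla V(x)(x-m)^\top\big]\Big),\qquad x\sim q_w.$$

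**Lemma 3.** *The estimator $g_{\rm prec}$ is unbiased. On $\Omega_\rho$, it satisfies $\mathbb E\|g_{\rm prec}\|^2\le Kn\,(1+\|\nabla F_V(w)\|^2)$ for some $K=K(\kappa,\rho)$.*

The second is for a covariance factor $C$ in a space $\mathcal C$ of matrices with a fixed sparsity pattern. It is an unbiased estimator of the gradient of $l(m,C)=\mathbb E\,V(m+Cu)$:

$$g_{\rm fac}=\big(\nabla V(x),\ \Pi_{\mathcal C}[\nabla V(x)u^\top]\big),\qquad x=m+Cu,\quad u\sim\mathcal N(0,I).$$

**Lemma 4.** *Suppose the pattern has at most $\nu\ge1$ entries per row, and let $\bar x$ minimize $V$. For an absolute constant $K_0$,*
$$\mathbb E\|g_{\rm fac}\|^2\le K_0\kappa^2(\nu+\log d)\big(|m-\bar x|^2+\|C\|_F^2\big).$$

### 2.3 Challenges for optimization

The non-convexity is not an artifact of the parameterization or of the restriction to Gaussians. Consider

$$U_r(x)=\tfrac12|x|^2-r(x_1x_3+x_2x_4),\qquad x\in\mathbb R^4.$$

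A Markov chain can correlate $x_1$ with $x_3$ only through $x_2$, and it can use either sign to do so.

**Theorem 5.** *Let $1/\sqrt2<r<1$. The minimum of $F_{U_r}$ over all Markov chains $x_1-x_2-x_3-x_4$ is attained by exactly two Gaussian chains, $q_+$ and $q_-$. Both have mean zero. For $\phi(x)=\sin x_2\sin x_3$, they satisfy $\mathbb E_{q_+}\phi=-\mathbb E_{q_-}\phi>0$.*

The condition number of $U_r$ is $(1+r)/(1-r)$, which tends to $3+2\sqrt2\approx5.83$ as $r\downarrow1/\sqrt2$. So uniqueness holds for small $\kappa$ and fails for large $\kappa$.

**Definition 6.** The *uniqueness threshold* $\kappa_c(\mathcal G)$ of a class of graphs $\mathcal G$ is the supremum of the $\kappa\ge1$ for which $F_V$ has a unique minimizer, for every $L_G$ with $G\in\mathcal G$ and every $V\in\mathcal V_\kappa$.

## 3 Optimization on either side of the threshold

The results of this section do not involve graphs. They are proved in Appendix C and applied to forests in Section 4.

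### 3.1 Annealed stochastic gradient descent

We use the following form of Theorem 7 of [7].

**Lemma 7.** *Let $h$ be proper, closed and convex. Let $l$ be differentiable near $\operatorname{dom}h$ and $\mu$-strongly convex on it, and let $w^*$ minimize $l+h$. Suppose $g$ is unbiased for $\nabla l$, with $\mathbb E\|g\|^2\le a\|w-w^*\|^2+b$ on $\operatorname{dom}h$, where $a\ge\mu^2$. Set $t_0=4a/\mu^2$ and $\gamma_t=2/(\mu(t+t_0))$. From $w^0\in\operatorname{dom}h$, the iterates $w^{t+1}=\operatorname{prox}_{\gamma_th}(w^t-\gamma_tg^t)$ satisfy*
$$\mathbb E\|w^T-w^*\|^2\le\frac{\max\{t_0\|w^0-w^*\|^2,\ 16b/\mu^2\}}{T+t_0}.$$

To apply it, we need curvature. Let $L\oplus L$ be the block-diagonal matrices with two blocks in $L$. We say that $L$ has *double uniqueness at $\kappa'$* if every $W\in\mathcal V_{\kappa'}$ on $\mathbb R^{2d}$ has a unique optimal approximation with precision in $L\oplus L$. This qualitative property has a quantitative consequence.

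**Theorem 8.** *Suppose $L$ has double uniqueness at $\kappa'>\kappa$, and let $V\in\mathcal V_\kappa$. Then $F_V$ has a unique minimizer $w^*$. If $\rho^{-1}I\preceq Q^*\preceq\rho I$, then for an absolute constant $c_0>0$,*
$$\nabla^2F_V(w^*)\succeq\frac{c_0}{\rho^4}\,\frac{\kappa'-\kappa}{\kappa'+1}\,I.$$

This curvature is local. We stay near the optimum by deforming the target through $V_t=(1-t)|x|^2/2+tV$.

**Definition 9 (Annealed SGD).** Fix integers $J,M,T,T'$ and a radius $R$, and set $\hat w_0=(0,I)$. For $j=1,\dots,J$:

1. Run $M$ independent copies of $T$ steps of SGD on $F_{V_{j/J}}$. Start at $\hat w_{j-1}$, use $g_{\rm prec}$, and project onto the ball of radius $R/2$ around $\hat w_{j-1}$.
2. Let $\hat w_j$ be an output that is within $R/6$ of more than half of the outputs.

Finish with one run of $T'$ steps on $F_V$, in the ball around $\hat w_J$. Stop if any step is undefined.

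**Theorem 10.** *Suppose $L$ has double uniqueness at $\kappa'>\kappa$. Suppose also that $\rho^{-1}I\preceq Q^*\preceq\rho I$ for every target in $\mathcal V_\kappa$. With suitable parameters, Annealed SGD has error at most $\varepsilon$ with probability at least $9/10$, for every centered $V\in\mathcal V_\kappa$. It makes*
$$O\big(n\sqrt d\,\log(2d)+n/\varepsilon\big)$$
*queries, with a constant that depends only on $\kappa,\kappa'$ and $\rho$.*

### 3.2 A query lower bound

Call $\phi$ a *test function* if it is $C^2$ and $|\phi|$, $|\nabla\phi|$ and $\|\nabla^2\phi\|$ are at most $1$ everywhere. Fix a strongly convex $U$ on $\mathbb R^{d_0}$, a test function $\phi$, and numbers $\alpha\in(0,1]$ and $\eta>0$. For $s\in\{\pm1\}^N$ and $x=(x^1,\dots,x^N)$, define

$$V_s(x)=\sum_{i=1}^NU(x^i)-\eta N\,\psi\Big(\frac1N\sum_{i=1}^Ns_i\phi(x^i)\Big),\qquad\psi(t)=\frac16\Big(t-\frac\alpha2\Big)_+^3. \tag{2}$$

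The second term has gradient norm at most $\eta\sqrt N$ and Hessian norm at most $2\eta$.

**Theorem 11.** *Let $q_+,q_-$ be distributions on $\mathbb R^{d_0}$ and $f$ a number such that*
$$\pm\mathbb E_{q_\pm}\phi\ge\alpha,\qquad F_U(q_\pm)\le f+\eta\alpha^3/192.$$
*Consider a randomized algorithm that makes at most $T$ queries. Suppose the $N$ block marginals of its output $\hat q$ always satisfy $F_U\ge f$. If $s$ is uniformly random, then with probability at least $1-(T+32/\alpha^3)e^{-\alpha^2N/8}$,*
$$F_{V_s}(\hat q)\ge F_{V_s}(q_{s_1}\otimes\dots\otimes q_{s_N})+\eta\alpha^3N/96.$$

## 4 Solving tree-structured VI: guarantees and limits

We now combine Sections 2 and 3. The proofs are in Appendix D.

**Corollary 12 (Sharp threshold).** *Let $\mathcal G$ be a class of forests closed under disjoint unions, and let $\kappa_c=\kappa_c(\mathcal G)$.*

*(i) If $\kappa<\kappa_c$, the guarantee of Theorem 10 holds for every $G\in\mathcal G$, with a constant depending only on $\kappa$ and $\kappa_c$.*

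*(ii) If $\kappa>\kappa_c$, there are $c>0$ and forests in $\mathcal G$ of arbitrarily large dimension $d$ with the following property. Every randomized algorithm making at most $e^{cd}$ queries has, on some centered $V\in\mathcal V_\kappa$, error at least $cd$ with probability at least $1-e^{-cd}$.*

*(iii) Always $\kappa_c\ge7/5$. If some forest in $\mathcal G$ contains a path on four nodes, then $\kappa_c\le3+2\sqrt2$.*

Neither non-Gaussian transitions nor a fixed amount of extra memory avoids the lower bound.

**Corollary 13 (A single chain).** *Measure error against the best first-order Gaussian Markov chain $x_1-\dots-x_d$.*

*(i) For every $\kappa>3+2\sqrt2$, the lower bound of Corollary 12(ii) holds for all large multiples $d$ of $4$, even if the output may be any Markov chain.*

*(ii) There is an absolute $K_0$ such that, for every $k\ge1$ and $\kappa=K_0k^2$, it holds for all large multiples $d$ of $4k$, with $c=\Omega(1/k)$, even if the output may be any Markov chain of order $k$.*

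The difficulty also persists when the target is given by a formula.

**Corollary 14 (Explicit targets).** *For every $\kappa>3+2\sqrt2$ there is $c>0$ such that approximating $\min_wF_V(w)$ to within $cd$ is NP-hard. This holds for explicitly given $V\in\mathcal V_\kappa$, with $G$ a disjoint union of four-node paths.*

Without a restriction on the graph, the tractable range disappears.

**Corollary 15 (General graphs).** *The class of all graphs has $\kappa_c=1$. The lower bound of Corollary 12(ii) holds for this class at every $\kappa>1$.*

Finally, a slightly larger family restores convexity. Let $G$ be a forest whose blocks have size at most $k$. In each component, remove a node that leaves components with at most half as many nodes, and recurse. Order the coordinates by the time their node is removed. Let $\mathcal D_j$ be the set of coordinates $i\ge j$ in the component from which the node of $j$ was removed. Define

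$$\mathcal C_G=\{C:\ C_{ij}=0\text{ unless }i\in\mathcal D_j\}.$$

These matrices are lower triangular and have at most $\nu=k(1+\log_2d)$ entries per row.

**Corollary 16 (A convex enlargement).** *For every $\kappa$ and every centered $V\in\mathcal V_\kappa$, proximal SGD with $g_{\rm fac}$ makes $O(\kappa^3\nu d/\varepsilon)$ queries and returns $\hat q=\mathcal N(m,CC^\top)$, with $C\in\mathcal C_G$, such that*
$$\mathbb E\,\mathrm{KL}(\hat q\|p)\le\min_{w:\,Q\in L_G}\mathrm{KL}(q_w\|p)+\varepsilon.$$

To implement this method, take a gradient step in $(m,C)$ and then set

$$C_{jj}\leftarrow\max\Big\{\kappa^{-1/2},\ \tfrac12\Big(C_{jj}+\sqrt{C_{jj}^2+4\gamma}\Big)\Big\}.$$

A step costs one query and $O(\nu d)$ arithmetic operations. Sampling from $\hat q$ or evaluating its density also costs $O(\nu d)$. A step of Annealed SGD on $L_G$ costs one query and at most $O(d^3)$ operations, without exploiting sparsity.

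## 5 Discussion

The cost of VI is not monotone in the size of the family. At condition number 6, the mean-field and dense Gaussian problems take polynomial time, while the chain family between them takes exponentially many queries. The hard part is meeting the Markov constraint: an equally accurate Gaussian of nearly the same size is easy to find.

Several questions remain. We locate $\kappa_c$ only within an interval, and we do not treat the critical case $\kappa=\kappa_c$. Tuning Annealed SGD requires a lower bound on the gap $\kappa_c-\kappa$. Our algorithms compete with Gaussian trees only, so the nonparametric problem is still open at small $\kappa$. We also do not know whether the logarithmic overhead in Corollary 16 is necessary.

Forests enter Corollary 12(i)–(ii) only through Theorem 2. Any other class of precision spaces that is closed under direct sums and has dimension-free conditioning at its optima obeys the same threshold law.

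## Appendix A: Structural properties

**Notation.** For matrices and multilinear forms, $\|\cdot\|$ is the operator norm. For parameters, $\|(m,Q)\|^2=|m|^2+\|Q\|_F^2$. We write $H=\mathbb E_{q_w}\nabla^2V$, so $I\preceq H\preceq\kappa I$. Since $V$ has quadratic growth, $F_V$ is infinitely differentiable in $w$. Gaussian integration by parts gives

$$\mathbb E[\nabla V(m+Cu)u^\top]=HC\quad\text{if }CC^\top=\Sigma,\qquad\nabla F_V(w)=\big(\mathbb E\nabla V,\ \tfrac12\Pi_L[\Sigma-\Sigma H\Sigma]\big). \tag{3}$$

For a direction $\delta=(v,D)$, set $\Delta=\Sigma^{1/2}D\Sigma^{1/2}$ and $u=Q^{1/2}(x-m)$. The derivative of $\log q_w(x)$ along $\delta$ is

$$\Lambda=v^\top Q^{1/2}u-\tfrac12(u^\top\Delta u-\operatorname{tr}\Delta),\qquad\mathbb E\Lambda=0,\qquad\mathbb E\Lambda^2=v^\top Qv+\tfrac12\|\Delta\|_F^2. \tag{4}$$

### A.1 Proof of Lemma 1

A sample from $q_{w+t\delta}$ is $x_t=m+tv+\Sigma^{1/2}(I+t\Delta)^{-1/2}u$. At $t=0$,

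$$\dot x=z:=v-\tfrac12\Sigma D(x-m),\qquad\ddot x=\tfrac34\Sigma^{1/2}\Delta^2u.$$

The negative entropy is $\frac12\log\det Q$ plus a constant. Using (3),

$$\nabla^2F_V[\delta,\delta]=\mathbb E\langle\nabla^2V(x),P(x)\rangle-\tfrac12\operatorname{tr}\Delta^2,\qquad P=zz^\top+\tfrac34\Sigma D\Sigma D\Sigma. \tag{5}$$

Since $P\succeq0$ and $\nabla^2V\succeq I$, this is at least $|v|^2+\operatorname{tr}\big(\Delta^2(\Sigma-\tfrac12I)\big)$. This proves (i).

For (ii), the gradient bound follows from (3) and $|\mathbb E\nabla V|\le|\nabla V(m)|+\kappa\sqrt{\operatorname{tr}\Sigma}$. Now let $\|\delta\|=1$. View (5) as an integral against $q_w(x)\,dx$, and differentiate it along $\delta$ with $x$ held fixed:

$$\nabla^3F_V[\delta,\delta,\delta]=\mathbb E\langle\nabla^2V,\dot P+\Lambda P\rangle+\operatorname{tr}\Delta^3.$$

Here

$$\dot P=\dot zz^\top+z\dot z^\top-\tfrac94\Sigma(D\Sigma)^3,\qquad\dot z=\tfrac12\Sigma Dv+\tfrac12(\Sigma D)^2(x-m).$$

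On $\Omega_\rho$, the Gaussian vectors $z$ and $\dot z$ have second moments bounded in terms of $\rho$, because $|v|,\|D\|_F\le1$. Every Gaussian vector $y$ satisfies $\mathbb E|y|^4\le3(\mathbb E|y|^2)^2$. Hence the trace norms of $P$ and $\dot P$ are bounded in $L^2$ in terms of $\rho$. So is $\Lambda$, by (4). Since $\|\nabla^2V\|\le\kappa$, Cauchy–Schwarz bounds the second and third derivatives along $\delta$. Polarization gives the operator norm bounds. ∎

### A.2 Proof of Theorem 2

Choose a root in each component. The family consists exactly of the laws of $m+Cu$ with

$$C=BS,\qquad B=(I-A)^{-1}=\sum_{l\ge0}A^l.$$

Here $S$ is block diagonal and invertible, and the block $A_{ji}$ vanishes unless $i$ is the parent of $j$. The block column $B_j$ is supported on the subtree of $j$. On that subtree it agrees with the regression matrix $\Sigma_{\cdot j}\Sigma_{jj}^{-1}$.

We have $\mathrm dC=B\,\mathrm dA\,C+B\,\mathrm dS$, and the negative entropy is $-\log|\det S|$ plus a constant. By (3), stationarity in $S$ and in $A$ gives

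$$B_j^\top HB_j=(S_jS_j^\top)^{-1},\qquad B_j^\top H\,\Sigma_{\cdot i}=0\quad\text{when $i$ is the parent of $j$}. \tag{6}$$

Set $c=(\kappa+1)/2$, $\omega=(\kappa-1)/(\kappa+1)$ and $\theta=\omega/\sqrt{1-\omega^2}=(\kappa-1)/(2\sqrt\kappa)$.

*Step 1: regression on one node is small elsewhere.* Let $y$ be a vector on node $i$, and let $z=\Sigma_{\cdot i}\Sigma_{ii}^{-1}y$. Let $z'$ be $z$ with block $i$ set to zero. Root the component at $i$. Then $z'=\sum_jB_jA_{ji}y$, so (6) gives $z'^\top Hz=0$. Since $\|I-H/c\|\le\omega$,

$$|z'|^2=z'^\top z=z'^\top(I-H/c)z\le\omega|z'||z|.$$

Together with $|z|^2=|y|^2+|z'|^2$, this yields $|z'|\le\theta|y|$.

The vector $z$ does not depend on the roots. For any choice of roots, $B_iy$ is a restriction of $z$, and the vectors $A^ly$ have disjoint supports. Therefore

$$\sum_{l\ge1}|A^ly|^2\le\theta^2|y|^2\qquad\text{for $y$ supported on one node}. \tag{7}$$

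*Step 2: the precision.* Fix the roots. For each $l$, the block columns of $A^l$ have disjoint supports, so (7) gives $\|A\|\le\theta$. It also gives $B_j^\top HB_j\preceq\kappa(1+\theta^2)I=c^2I$, so $\|S^{-1}\|\le c$ by (6). Thus

$$\|Q\|=\|S^{-1}(I-A)\|^2\le c^2(1+\theta)^2=\rho.$$

*Step 3: the covariance.* Take $y=S_jv$ on node $j$, and set $T_l=\sum_{l'\ge l}|A^{l'}y|^2$. By (6) and $H\succeq I$, we have $T_0=|B_jS_jv|^2\le|v|^2$.

The blocks of $A^ly$ lie on nodes with disjoint subtrees. Applying (7) to each of them gives $T_{l+1}\le\theta^2(T_l-T_{l+1})$, that is, $T_{l+1}\le\omega^2T_l$. Hence $\|A^lS\|\le\omega^l$ and $\|C\|\le1/(1-\omega)=c$. So $\|\Sigma\|\le c^2\le\rho$. ∎

### A.3 Proof of Theorem 5

Let $q$ be a Markov chain with $F_{U_r}(q)<\infty$, and write $\mathsf h$ for differential entropy. Then

$$\mathsf h(q)=\mathsf h(x_2,x_3)+\mathsf h(x_1|x_2)+\mathsf h(x_4|x_3).$$

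Let $e_3=\mathbb E[x_3|x_2]$ and $e_2=\mathbb E[x_2|x_3]$. For $i=2,3$, put $v_i=\mathbb Ex_i^2$ and $\tau_i=\mathbb E(x_i-e_i)^2$.

The Markov property gives $\mathbb E[x_1x_3]=\mathbb E[x_1e_3]$. Nonnegativity of the KL divergence then gives

$$\mathbb E\big[\tfrac12x_1^2-rx_1x_3\big]-\mathsf h(x_1|x_2)\ge-\tfrac{r^2}2(v_3-\tau_3)-\tfrac12\log2\pi,$$

with equality exactly when $x_1|x_2\sim\mathcal N(re_3,1)$. The symmetric statement holds for $x_4$.

Next, average the two chain rules for $\mathsf h(x_2,x_3)$. The Gaussian maximizes entropy at a given second moment [5], so

$$\mathsf h(x_2,x_3)\le\tfrac14\sum_{i=2,3}\big(\log(2\pi ev_i)+\log(2\pi e\tau_i)\big).$$

Combining these bounds,

$$F_{U_r}(q)\ge\text{const}+\sum_{i=2,3}\Big(\frac{1-r^2}2v_i-\frac14\log v_i+\frac{r^2}2\tau_i-\frac14\log\tau_i\Big).$$

The right side is uniquely minimized at $v_i=v:=1/(2(1-r^2))$ and $\tau_i=\tau:=1/(2r^2)$. Since $r^2>1/2$, we have $\tau<v$.

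A Gaussian chain attains equality throughout exactly when two conditions hold. The pair $(x_2,x_3)$ must have mean zero, variances $v$ and covariance $\pm\sqrt{v(v-\tau)}$. The end nodes must have the conditional laws above. These are the chains $q_\pm$, and $\mathbb E_{q_\pm}\phi=\pm e^{-v}\sinh\sqrt{v(v-\tau)}$. ∎

## Appendix B: Estimators and noise bounds

**Proof of Lemma 3.** Unbiasedness is (3). The Gaussian Poincaré inequality [3] states that $\operatorname{Var}\chi(x)\le\|\Sigma\|\,\mathbb E|\nabla\chi(x)|^2$. It gives $\operatorname{Cov}(\nabla V)\preceq2\rho\kappa^2I$, which handles the mean coordinates.

Let $D\in L$ with $\|D\|_F=1$. The corresponding coordinate of $g_{\rm prec}$ is a constant minus $\chi/2$, where $\chi=\nabla V^\top\Sigma D(x-m)$. We have $\nabla\chi=\nabla^2V\,\Sigma D(x-m)+D\Sigma\nabla V$, so

$$\mathbb E|\nabla\chi|^2\le4\kappa^2(2\rho)^3+2(2\rho)^2|\mathbb E\nabla V|^2.$$

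Also $|\mathbb E\nabla V|\le\|\nabla F_V\|$. Sum the variances over an orthonormal basis and add the squared norm of the mean. ∎

**Proof of Lemma 4.** Let $Z=1+\max_i\sum_ju_j^2$, where $j$ ranges over the pattern of row $i$. Then

$$\|g_{\rm fac}\|^2\le Z|\nabla V(x)|^2\le\kappa^2Z|x-\bar x|^2.$$

Each inner sum is chi-squared with at most $\nu$ degrees of freedom, so it exceeds $2\nu+3t$ with probability at most $e^{-t}$. A union bound gives $(\mathbb EZ^2)^{1/2}=O(\nu+\log d)$. Moreover, $(\mathbb E|x-\bar x|^4)^{1/2}\le\sqrt3\,(|m-\bar x|^2+\|C\|_F^2)$. Cauchy–Schwarz finishes the proof. ∎

## Appendix C: Optimization proofs

### C.1 Proof of Lemma 7

We follow [7]. Jensen's inequality gives $\|\nabla l(w^*)\|^2\le b$. The proximal map is nonexpansive and sends $w^*-\gamma_t\nabla l(w^*)$ to $w^*$. Thus $e_t=\mathbb E\|w^t-w^*\|^2$ satisfies

$$e_{t+1}\le(1-2\mu\gamma_t+2a\gamma_t^2)e_t+4b\gamma_t^2\le(1-\mu\gamma_t)e_t+4b\gamma_t^2,$$

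where we used $\gamma_t\le\mu/(2a)$. Let $E$ be the numerator in the statement, and let $\tau=t+t_0\ge4$. If $e_t\le E/\tau$, then $e_{t+1}\le E(\tau-1)/\tau^2\le E/(\tau+1)$. The claim follows by induction. ∎

### C.2 Proof of Theorem 8

Write $F=F_V$. Two distinct minimizers of $F$ would give two for the target $V(x)+V(y)$, so $w^*$ is unique.

*Step 1: couple two copies.* Let $\phi$ be a test function with $\mathbb E_{q_{w^*}}\phi=0$, and put $\Phi(w)=\mathbb E_{q_w}\phi$. Define

$$W(x,y)=V(x)+V(y)+\eta\,\phi(x)\phi(y),\qquad\eta=\frac{\kappa'-\kappa}{2(\kappa'+1)}.$$

The last term has Hessian norm at most $2\eta$, and $(\kappa+2\eta)/(1-2\eta)=\kappa'$. So a dilation of $W$ belongs to $\mathcal V_{\kappa'}$.

The family for $L\oplus L$ consists of the products $q_w\otimes q_{w'}$. Its objective is

$$F(w)+F(w')+\eta\,\Phi(w)\Phi(w').$$

This function is symmetric in $(w,w')$ and has a unique minimizer, so the minimizer lies on the diagonal. On the diagonal it equals $2F(w)+\eta\Phi(w)^2$, which is smallest at $w^*$. Hence $(w^*,w^*)$ is the global minimizer. The second derivative along $(w^*+t\delta,w^*-t\delta)$ must be nonnegative, which means

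$$\nabla^2F(w^*)[\delta,\delta]\ge\eta\,\langle\nabla\Phi(w^*),\delta\rangle^2=\eta\,\big(\mathbb E[\phi\Lambda]\big)^2. \tag{8}$$

*Step 2: choose the test function.* Scale $\delta$ so that $\mathbb E\Lambda^2=1$. By (4), $|Q^{1/2}v|\le1$ and $\|\Delta\|_F^2\le2$, and so $\|\delta\|^2\le2\rho^2$. With $\lambda=1/10$, let

$$\phi_0=\sin(\lambda\Lambda)\exp(-\lambda^2|\Delta u|^2).$$

The first two derivatives of $\phi_0$ in $u$ are bounded by a fixed polynomial in $|\Delta u|$ times $\exp(-\lambda^2|\Delta u|^2)$. They are therefore bounded by an absolute constant. Since $\|Q\|\le\rho$, the function $\phi=c_1(\phi_0-\mathbb E\phi_0)/\rho$ is a test function of $x$, for an absolute $c_1>0$.

We have

$$|\phi_0-\lambda\Lambda|\le\lambda^3\big(|\Lambda|^3/6+|\Lambda||\Delta u|^2\big).$$

Gaussian hypercontractivity for polynomials of degree two gives $\mathbb E\Lambda^4\le81$. Also $\mathbb E|\Delta u|^4\le12$. Hence

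$$\mathbb E[\phi_0\Lambda]\ge\lambda-\lambda^3\big(81/6+9\sqrt{12}\big)\ge1/20.$$

By (8), $\nabla^2F(w^*)[\delta,\delta]\ge\eta c_1^2/(400\rho^2)\ge\eta c_1^2\|\delta\|^2/(800\rho^4)$. ∎

### C.3 Proof of Theorem 10

All constants depend only on $\kappa,\kappa',\rho$. Each $V_t$ is centered and lies in $\mathcal V_\kappa$. Let $F_t=F_{V_t}$, and let $w_t^*=(m_t^*,Q_t^*)$ be its minimizer. Note that $w_0^*=(0,I)$.

*Local geometry.* By Theorem 8, $\nabla^2F_t(w_t^*)\succeq2\mu I$ for a constant $\mu>0$. Let $R=\min\{1/(2\rho),\mu/K\}$, with $K$ from Lemma 1. The ball of radius $R$ around $w_t^*$ lies in $\Omega_\rho$. On this ball, $F_t$ is $\mu$-strongly convex and $\|\nabla F_t\|\le KR$. By Lemma 3, $\mathbb E\|g_{\rm prec}\|^2=O(n)$ there.

*Speed of the path.* At $w_t^*$ we have $\mathbb E\nabla V_t=0$, so $|\nabla V_t(m_t^*)|\le\kappa\sqrt{\rho d}$. Strong convexity and centering then give $|m_t^*|=O(\sqrt d)$. The minimizers thus stay in a compact set, and uniqueness makes $t\mapsto w_t^*$ continuous. By the implicit function theorem,

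$$\frac{\mathrm d}{\mathrm dt}w_t^*=-\nabla^2F_t(w_t^*)^{-1}\big(\nabla F_1-\nabla F_0\big)(w_t^*).$$

By Lemma 1, this has norm $O(\sqrt d)$. So for some $J=O(\sqrt d)$, the minimizers of consecutive stages are within $R/4$ of each other.

*One stage.* Suppose $\hat w_{j-1}$ is within $R/4$ of $w^*_{(j-1)/J}$. The ball used in stage $j$ then contains $w^*_{j/J}$ and lies within distance $R$ of it. Apply Lemma 7, with $h$ the indicator of this ball, $a=\mu^2$ and $b=O(n)$. The mean squared error after $T$ steps is $O(n/T)$.

For some $T=O(n)$, each run therefore ends within $R/12$ of $w^*_{j/J}$ with probability at least $3/4$. For some $M=O(\log(2d))$, more than half of the runs do so, except with probability $1/(20J)$. In that event $\hat w_j$ exists and is within $R/6+R/12=R/4$ of $w^*_{j/J}$.

*The final run.* All stages succeed with probability at least $19/20$. Given this, the final run has expected error at most $\frac K2\mathbb E\|w-w_1^*\|^2=O(n/T')$. Choose $T'=O(n/\varepsilon)$ to make this at most $\varepsilon/20$, and apply Markov's inequality. The total number of queries is $JMT+T'$. ∎

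### C.4 Proof of Theorem 11

On $[-1,1]$ we have $0\le\psi\le1/6$ and $0\le\psi',\psi''\le1$. Let $z=(s_i\nabla\phi(x^i))_i$, so $|z|^2\le N$. The perturbation in (2) has gradient $-\eta\psi'z$ and Hessian

$$-\eta\big(\psi''zz^\top/N+\psi'\operatorname{diag}(s_i\nabla^2\phi(x^i))\big).$$

This verifies the bounds stated after (2).

Let $q_s=q_{s_1}\otimes\dots\otimes q_{s_N}$. Since $\psi$ is convex and nondecreasing, $\mathbb E_{q_s}\psi\ge\psi(\alpha)=\alpha^3/48$. Hence

$$F_{V_s}(q_s)\le Nf-3\eta\alpha^3N/192. \tag{9}$$

Let $\mathcal A_s=\{x:\sum_is_i\phi(x^i)\ge\alpha N/2\}$. Outside this closed set, $V_s$ equals $\bar V=\sum_iU(x^i)$. For each fixed $x$, Hoeffding's inequality gives $\mathbb P_s(x\in\mathcal A_s)\le\pi:=e^{-\alpha^2N/8}$.

Fix the algorithm's randomness and run it on $\bar V$. The queries and the output $\hat q$ do not depend on $s$. Except with probability $T\pi$, no query lies in $\mathcal A_s$, and then the run on $V_s$ is identical. Also $\mathbb E_s\,\hat q(\mathcal A_s)\le\pi$, so $\hat q(\mathcal A_s)\le\alpha^3/32$ except with probability $32\pi/\alpha^3$.

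Subadditivity of entropy gives $F_{\bar V}(\hat q)\ge Nf$. Outside the two exceptional events,

$$F_{V_s}(\hat q)\ge Nf-\tfrac16\eta N\,\hat q(\mathcal A_s)\ge Nf-\eta\alpha^3N/192.$$

Subtracting (9) proves the claim. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Corollary 12

(i) Choose $\kappa'\in(\kappa,\kappa_c)$. Since $L_G\oplus L_G=L_{G\sqcup G}$ and $G\sqcup G\in\mathcal G$, the space $L_G$ has double uniqueness at $\kappa'$. Theorem 2 supplies $\rho$, and Theorem 10 applies.

(ii) Choose $\kappa_0\in(\kappa_c,\kappa)$. Some $G_0\in\mathcal G$ and $U\in\mathcal V_{\kappa_0}$ have distinct minimizers $q_\pm$, with common value $f$. Translate so that $\nabla U(0)=0$.

The characteristic functions of $q_\pm$ differ, so some sinusoid has different means under them. Shifting and scaling it gives a test function $\phi$ with $\mathbb E_{q_\pm}\phi=\pm\alpha$ and $\alpha>0$. Choose $\eta\le1/4$ with $(\kappa_0+2\eta)/(1-2\eta)\le\kappa$. After a common dilation, the targets (2) are centered and lie in $\mathcal V_\kappa$.

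Let $G$ be the union of $N$ copies of $G_0$. Every product $q_s$ is in its family, and the block marginals of every member satisfy $F_U\ge f$. Apply Theorem 11 with $d=Nd_0$, and fix a value of $s$ for which the algorithm's failure probability is at least its average. This argument does not use that $G_0$ is a forest.

(iii) The lower bound was noted after Theorem 2. For the upper bound, let $y$ consist of one coordinate from each of four consecutive nodes, and let $\xi$ be the other coordinates. Take $V=U_r(y)+|\xi|^2/2$ and $p_r\propto e^{-U_r}$.

Under any $q$ in the family, the law of $y$ given $\xi$ has tridiagonal precision. By the chain rule and Theorem 5,

$$\mathrm{KL}(q\|p)\ge\mathbb E_\xi\,\mathrm{KL}\big(q(\cdot|\xi)\,\|\,p_r\big)\ge\mathrm{KL}(q_\pm\|p_r). \tag{10}$$

Both $q_+\otimes\mathcal N(0,I)$ and $q_-\otimes\mathcal N(0,I)$ attain this bound. Let $r\downarrow1/\sqrt2$. ∎

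### D.2 Proof of Corollary 13

(i) Use $U_r$, $q_\pm$ and $\phi$ from Theorem 5, and note that $\phi$ is a test function. Choose $r>1/\sqrt2$ and $0<\eta<(1-r)/2$ with $(1+r+2\eta)/(1-r-2\eta)\le\kappa$. Since $\phi(0)=0$, we have $\nabla V_s(0)=0$.

Each $q_s$ is a Gaussian Markov chain on $4N$ coordinates. Under any Markov chain, four consecutive coordinates again form a Markov chain. So Theorem 5 verifies the hypothesis on $\hat q$ in Theorem 11, and the result follows.

(ii) Fix $r$ and $\eta$ as in (i) for $\kappa=6$. Split $x\in\mathbb R^{4k}$ into four segments of length $k$. Let $y\in\mathbb R^4$ list their first coordinates, and let $\xi$ list the successive differences within segments. The map $x\mapsto(y,\xi)$ is a linear bijection. In (2), use the test function $\phi(y)$ and

$$U(x)=U_r(y)+\frac{k}{2\beta}|\xi|^2,$$

where $\beta>0$ is a small absolute constant.

Under a Markov chain of order $k$, the four segments form a first-order chain. Its density factorizes over adjacent segments, so $y$ given $\xi$ is a Markov chain. Thus (10) holds for every block marginal of the output. Let $f$ be the corresponding lower bound on $F_U$.

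We next build nearly optimal first-order chains. Write $q_\pm$ as an autoregression $y_{j+1}=a_jy_j+\epsilon_j$. Draw the differences $\xi$ independently from $\mathcal N(0,\beta/k)$. Start segment $j+1$ at $a_j$ times the last coordinate of segment $j$, plus $\epsilon_j$. This is a first-order Gaussian chain.

Under it, $y=y^\circ+\zeta$, where $y^\circ\sim q_\pm$ is independent of $\xi$, and $\zeta$ is linear in $\xi$ with $\mathbb E|\zeta|^2=O(\beta)$. Its objective is $f+\mathbb EU_r(\zeta)=f+O(\beta)$. Its mean of $\phi$ differs from that of $q_\pm$ by $O(\sqrt\beta)$. For small $\beta$, Theorem 11 applies with $\alpha=\frac12\mathbb E_{q_+}\phi$ and $N=d/(4k)$.

It remains to bound the condition number. Along a direction $\dot x$, the Hessian form of $V_s$ is comparable to $|\dot y|^2+k|\dot\xi|^2$, up to absolute constants. We have

$$|\dot y|^2+k|\dot\xi|^2\le(1+4k)|\dot x|^2,\qquad|\dot x|^2\le2k\big(|\dot y|^2+k|\dot\xi|^2\big).$$

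So the condition number is $O(k^2)$. ∎

### D.3 Proof of Corollary 14

MAX-CUT is APX-hard on cubic graphs [1]. Equivalently, for some $\epsilon_0>0$, it is NP-hard to approximate

$$\Gamma=\min_{s\in\{\pm1\}^N}\sum_{ij\in E}s_is_j$$

within $\epsilon_0N$ on a cubic graph with $N$ vertices and edge set $E$. With $U_r$ and $\phi$ from Theorem 5, let

$$V(x)=\sum_iU_r(x^i)+\eta\sum_{ij\in E}\phi(x^i)\phi(x^j).$$

The coupling has Hessian norm at most $6\eta$. For $r$ near $1/\sqrt2$ and small $\eta$, a fixed dilation puts $V$ in $\mathcal V_\kappa$ and shifts $F_V$ by a known amount. On $N$ disjoint four-node paths, the objective is

$$\sum_iF_{U_r}(q_i)+\eta\sum_{ij\in E}\alpha_i\alpha_j,\qquad\alpha_i=\mathbb E_{q_i}\phi.$$

Let $f=F_{U_r}(q_\pm)$ and $\alpha=\mathbb E_{q_+}\phi$, and fix $\zeta>0$. By Theorem 5 and compactness of sublevel sets, there is $\gamma>0$ such that $|\alpha_i|\ge\alpha+\zeta$ implies $F_{U_r}(q_i)\ge f+\gamma$.

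Take $\eta\le\gamma/3$. Clipping one $\alpha_i$ to $[-\alpha-\zeta,\alpha+\zeta]$ changes the coupling by at most $3\eta\le\gamma$. A multilinear function on a box is minimized at a corner. Therefore

$$Nf+\eta(\alpha+\zeta)^2\Gamma\le\min_wF_V(w)\le Nf+\eta\alpha^2\Gamma.$$

Since $|\Gamma|\le3N/2$, choosing $\zeta$, then $\eta$, then $c$ small enough gives the reduction. ∎

### D.4 Proof of Corollary 15

Suppose that uniqueness held for all graphs at some $\kappa'>1$. For arbitrarily large fixed $k$, there are $k$-regular graphs on arbitrarily many vertices $d$ whose adjacency matrix $A$ has all eigenvalues on $\mathbf 1^\perp$ in $[-2\sqrt k,2\sqrt k]$ [15]. Let $G$ be the complement of such a graph. Then $A\perp L_G$, and $D=(\mathbf 1\mathbf 1^\top-A)/d$ belongs to $L_G$.

For $t\in[0,3]$, define the commuting matrices

$$Q_t=I+tD,\qquad H_t=Q_t-\frac{\lambda_t-1}{k\lambda_t^2}\,Q_tAQ_t,\qquad\text{where }\lambda_t=1+t(1-k/d).$$

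The matrix $H_t$ has eigenvalue $1$ on $\mathbf 1$ and eigenvalues $1+O(k^{-1/2})$ elsewhere. For large $k$, Theorem 8 therefore applies to all the targets $x^\top H_tx/2$, after a dilation. By (3), $(0,Q_t)$ is a stationary point for the target with index $t$.

Consider the set of $t$ for which $(0,Q_t)$ is the global minimizer. It is closed and contains $0$. It is also open. Indeed, the unique global minimizer varies continuously, and its Hessian is positive definite by Theorem 8, so the implicit function theorem allows only one nearby stationary point. Hence $(0,Q_3)$ is a global minimizer.

By (5), the second derivative at this point along $(0,D)$ is

$$\operatorname{tr}\big(D^2Q_3^{-2}(H_3Q_3^{-1}-\tfrac12I)\big).$$

As $d\to\infty$, the direction $\mathbf 1$ contributes $-1/64+o(1)$. The other directions contribute $O(\|A\|_F^2/d^2)=O(k/d)$. So the second derivative is negative for large $d$, a contradiction.

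Thus $\kappa_c=1$, and the proof of Corollary 12(ii) gives the lower bound. ∎

### D.5 Proof of Corollary 16

*The enlarged family contains the original one.* Let a Gaussian be Markov on $G$. Sample a removed node using a triangular factor of its marginal covariance. Given that node, the remaining components are independent Markov Gaussians. Their means are affine in its value, and their covariances do not depend on it. Recursing gives a covariance factor in $\mathcal C_G$ with positive diagonal.

*The enlarged problem is convex.* Write $w=(m,C)$ in the rest of this proof. Up to a constant, the objective is $l(w)-\sum_j\log C_{jj}$. Since $\mathbb E|m+Cu|^2=\|w\|^2$, the function $l$ is $1$-strongly convex and $\kappa$-smooth [6].

Let $w^*$ be the minimizer. By (3), $(HC^*)_{ij}=\mathbf 1\{i=j\}/C^*_{jj}$ for $i\in\mathcal D_j$. Column $j$ is supported on $\mathcal D_j$, so

$$(C^*_{jj})^2=\big((H_{\mathcal D_j\mathcal D_j})^{-1}\big)_{jj}\ge1/\kappa.$$

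We may therefore take $h$ to be $-\sum_j\log C_{jj}$, restricted to $C_{jj}\ge\kappa^{-1/2}$. Its proximal map is the update in Section 4. On its domain the objective is $2\kappa$-smooth, with zero gradient at $w^*$. So the gap to the optimum at $w$ is at most $\kappa\|w-w^*\|^2$.

*The rate.* Let $\bar w=(\bar x,0)$, so that $\nabla l(\bar w)=0$. Strong convexity and stationarity give

$$\|w^*-\bar w\|^2\le\langle\nabla l(w^*),w^*-\bar w\rangle=d.$$

By Lemma 4, the noise bound of Lemma 7 holds with $a=O(\kappa^2\nu)$ and $b=ad$. Start at $w^0=(0,I)$. Centering gives $|\bar x|\le\sqrt d$, so $\|w^0-w^*\|^2\le6d$. Lemma 7 then gives $\mathbb E\|w^T-w^*\|^2=O(\kappa^2\nu d/T)$. The expected gap is $O(\kappa^3\nu d/T)$, which proves the claim. ∎
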